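# On the Schur-Horn theorem with finite kinetic energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schur-Horn theorem decides by majorization which diagonals are compatible with given eigenvalues. We prove its counterpart for positive trace-class operators on $L^2(\mathbb R^d)$ with finite kinetic energy, where the diagonal is a density $\rho$ and the eigenvalues are occupation numbers. Let $J(q)$ be the number of eigenvalues, and $V(q)$ the volume, needed to collect mass $q$. We show that the least kinetic energy of an operator with exactly the prescribed nonzero eigenvalues and density is comparable to
$$\int|\nabla\sqrt\rho|^2\,dx+\int\bigl(J(q)/V(q)\bigr)^{2/d}\,dq .$$
The constants are not sharp, but they depend only on $d$. The result holds for finite and infinite rank and for real and complex operators. In particular, it characterizes the occupation numbers and densities that can occur together at finite kinetic energy.

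## 1. Introduction

The theorem of Schur [20] and Horn [13] describes all relations between the eigenvalues and the diagonal of a Hermitian matrix. In electronic structure theory the matrix is a one-body density matrix. Its eigenvalues are the occupation numbers, its diagonal is the particle density, and physical states must have finite kinetic energy. This paper determines which eigenvalues and diagonals are compatible under that requirement, and at what cost.

We first write majorization in a form that makes sense in the continuum.

**Definition 1.1 (Counting and Volume Functions).** Let $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ be a finite or infinite list of positive numbers, and let $\rho\ge0$ be a function on $\mathbb R^d$. The pair $(\lambda,\rho)$ is *admissible* if $\sum_j\lambda_j=\int\rho=M\in(0,\infty)$. For $0<q<M$, set
$$J(q)=\min\Bigl\{s:\int_0^s\lambda_{\lceil t\rceil}\,dt\ge q\Bigr\},\qquad V(q)=\min\Bigl\{|E|:\int_E\rho\ge q\Bigr\}.$$

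Suppose that $\rho$ is constant on each of $n$ disjoint cubes of side $h$ and vanishes elsewhere, and that $\lambda$ has at most $n$ terms. Pad $\lambda$ with zeros. Majorization between $\lambda$ and the masses of the cubes then reads
$$J(q)/V(q)\le h^{-d},\qquad 0<q<M. \tag{1.1}$$
The two halves of the classical theorem are:

- (Schur) If a Hermitian matrix has eigenvalues $\lambda$ and these masses on its diagonal, then (1.1) holds.
- (Horn) If (1.1) holds, then such a matrix exists, and it can be taken real.

The theorem has been extended to trace-class and compact operators written in an orthonormal basis [1, 4]. Chen and Li [5] proved that the matrices in Horn's part depend continuously on the eigenvalues, with applications to the landscape of quantum eigensolvers [6]. Tam [21] studies the related lifting of paths. None of these results controls derivatives of the eigenvectors, and the constraint (1.1) disappears as $h\to0$.

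Indeed, in $L^2(\mathbb R^d)$ every admissible pair is realized by the equal-modulus orbitals of Harriman [11] and Lieb [17]. Their energy is bounded by a constant times $M^{-1}\sum_j j^2\lambda_j\int|\nabla\sqrt\rho|^2$. Multidimensional variants [22] lower the power of $j$, but the gradient term still carries a factor that grows with the rank; see [16, §4] for the case of projections. Lewin, Lieb and Seiringer [15] obtained an upper bound of the right order when the eigenvalues are only required to lie in $[0,1]$.

Lower bounds come from the Hoffmann-Ostenhof [12] and Lieb-Thirring [18] inequalities, and from versions of the latter with occupation numbers [7]. We know of no earlier necessary and sufficient condition when both $\lambda$ and $\rho$ are prescribed.

### 1.1. Contribution

**Definition 1.2 (Schur-Horn Energy).** For an admissible pair and $\mathbb K=\mathbb R$ or $\mathbb C$, let
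$$\mathcal T_{\mathbb K}(\lambda,\rho)=\inf\Bigl\{\sum_j\lambda_j\|\nabla\phi_j\|_2^2:\ \phi_j\in H^1(\mathbb R^d;\mathbb K)\text{ orthonormal},\ \sum_j\lambda_j|\phi_j|^2=\rho\Bigr\}.$$

This is the least kinetic energy $\operatorname{tr}(-\Delta\gamma)$ of an operator $\gamma$ with nonzero eigenvalues $\lambda$ and diagonal $\rho$. We compare it with
$$\mathcal W(\rho)=\int|\nabla\sqrt\rho|^2\,dx,\qquad \mathcal S(\lambda,\rho)=\int_0^M\Bigl(\frac{J(q)}{V(q)}\Bigr)^{2/d}dq,$$
where $\mathcal W(\rho)=\infty$ if $\sqrt\rho\notin H^1$.

**Theorem 1.3.** *For each $d\ge1$ there are constants $c_d,C_d>0$ such that every admissible pair satisfies*
$$c_d\bigl(\mathcal W(\rho)+\mathcal S(\lambda,\rho)\bigr)\le\mathcal T_{\mathbb C}(\lambda,\rho)\le\mathcal T_{\mathbb R}(\lambda,\rho)\le C_d\bigl(\mathcal W(\rho)+\mathcal S(\lambda,\rho)\bigr).$$

**Corollary 1.4.** *An admissible pair is realized by an operator of finite kinetic energy if and only if*
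$$\sqrt\rho\in H^1(\mathbb R^d)\quad\text{and}\quad J/V\in L^{2/d}(0,M). \tag{1.2}$$

Thus the $L^\infty$ bound (1.1) becomes an $L^{2/d}$ condition on the same ratio. If $h(q)$ is the coarsest mesh size for which the majorization inequality at mass $q$ holds, then $\mathcal S=\int h(q)^{-2}dq$.

We call the lower bound the Schur part and the upper bound the Horn part. The Horn part is the harder one. Orbitals on arbitrarily many scales must be exactly orthonormal and must reproduce a rough density exactly, with a loss independent of the number of scales.

Several ingredients are borrowed:

- Lemma 3.1 is the trial state of [15].
- Normalizing a linear image of a frame point by point is Forster's transform [8]. Scaling methods of this type were applied to the Paulsen problem in [9, 14], with a random perturbation in [14].
- Our net arguments follow the proof of Dvoretzky's theorem [19].
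- Controlling a singular radial projection by averaging is a standard device for harmonic maps [10].

### 1.2. Applications

The criterion is easy to evaluate for the usual classes of densities.

**Corollary 1.5.** *Let $(\lambda,\rho)$ be admissible with $\sqrt\rho\in H^1$. Then*
$$\mathcal T_{\mathbb R}(\lambda,\rho)\le C_d'\Bigl(\mathcal W(\rho)+\sum_j j^{2/d}\lambda_j\int(\rho/M)^{1+2/d}\Bigr). \tag{1.3}$$
*Moreover, (1.2) is equivalent to:*

1. *$\sum_j j^{2/d}\lambda_j<\infty$, if $\{\rho>0\}$ has finite measure;*
2. *$\sum_j j^{2/d}\lambda_j/\log^2(j+1)<\infty$, if $e^{-b_1|x|}\le\rho(x)\le e^{-b_2|x|}$ for large $|x|$ and some $b_1,b_2>0$;*
3. *$1/a-1/b<d/2$, if $\lambda_j\asymp j^{-1-a}$ and $\rho(x)\asymp|x|^{-d(1+b)}$ at infinity, with $a,b>0$.*

Compactly supported densities are dense for the $H^1$ distance between square roots. Part 1 therefore shows that, when $\sum_j j^{2/d}\lambda_j=\infty$, an arbitrarily small change of $\rho$ can destroy all finite-energy solutions. For $\lambda=(1,\dots,1)$, inequality (1.3) gives a real Slater determinant with density $\rho$ and energy at most $C_d'(\mathcal W(\rho)+\int\rho^{1+2/d})$, whatever the particle number.

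The problem in Definition 1.2 is nonconvex. Its natural convex relaxation allows any eigenvalue list whose partial sums are at most those of $\lambda$.

**Corollary 1.6.** *The value of this relaxation is at least $(c_d/C_d)\,\mathcal T_{\mathbb R}(\lambda,\rho)$.*

The theorem also applies to many-body states.

**Corollary 1.7.** *Let $\lambda$ be the list of nonzero occupation numbers of some normalized antisymmetric function in $L^2(\mathbb R^{dN})$, and let $\rho\ge0$ have integral $N$. An antisymmetric function in $H^1(\mathbb R^{dN})$ with occupation numbers $\lambda$ and density $\rho$ exists if and only if (1.2) holds.*

These three corollaries are proved in Appendix B.

### 1.3. Organization

Section 2 treats rapidly decaying eigenvalues by an explicit construction. Section 3 develops the main tool, which appends a group of orbitals with prescribed density to a given orthonormal system. Section 4 combines the two to prove the Horn part. Section 5 proves the Schur part, and Section 6 concludes.

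## 2. Horn Part for Rapidly Decaying Eigenvalues

Throughout, $\alpha=2/d$ and $\kappa=1+\alpha\in(1,3]$. All orbitals in Sections 2–4 are real. The functional $\mathcal W$ is homogeneous of degree one, and the Cauchy-Schwarz inequality gives
$$\mathcal W\Bigl(\int\omega_s\,ds\Bigr)\le\int\mathcal W(\omega_s)\,ds \tag{2.1}$$
for $\omega_s\ge0$, and likewise for sums. A *profile* is a probability density $p$ with $\sqrt p\in H^1(\mathbb R^d)$.

We begin on an interval.

**Lemma 2.1.** *Let $R\ge2$ be an integer, and let $\lambda_1\ge\dots\ge\lambda_n>0$ satisfy $\lambda_j\le\lambda_1(R/j)^4$. There are Lipschitz orthonormal functions $f_1,\dots,f_n$ on $[0,1]$ with*
$$\sum_j\lambda_jf_j^2=\sum_j\lambda_j,\qquad\sum_jf_j^2\le3n,\qquad|f_j|+|f_j'|\le C_R\,j .$$

*Proof.* Write $\mu_i=\lambda_1+\dots+\lambda_i$. Parity refers to the reflection $t\mapsto1-t$.

Suppose $g_1,\dots,g_i$ are orthonormal with $\sum_{j\le i}\lambda_jg_j^2=\mu_i$. Let $f_{i+1},\dots,f_l$ be odd orthonormal functions such that
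$$w:=1+\mu_i^{-1}\sum_{i<j\le l}\lambda_j(1-f_j^2)\ge\tfrac12 .$$
The function $w$ is even and has mean one. Hence $H(t)=2\int_0^{\min(t,1-t)}w$ maps the measure $w\,dt$ to Lebesgue measure on $[0,1]$. The functions $f_j=\sqrt w\,(g_j\circ H)$, $j\le i$, are therefore even and orthonormal. The whole family $f_1,\dots,f_l$ is orthonormal and satisfies $\sum_{j\le l}\lambda_jf_j^2=\mu_l$.

Start from $g_1=1$ and add one function at a time. For the new function use a fixed odd Lipschitz $f_*$ with $\int f_*^2=1$ and $f_*^2\le3/2$. Since $\lambda_{i+1}/\mu_i\le1/i$, we have
$$\tfrac12\le w\le1+(1-f_*^2)_+/i .$$
So the bound $\sum_{j\le i}g_j^2\le2i$ passes from $i$ to $i+1$. Stop at $i=\min(n,2R^2)$.

If indices remain, their weights sum to at most $\lambda_1/2$. Add them in one step with $f_j=\sqrt2\sin(2\pi jt)$. Then $1/2\le w\le3/2$ and $|w'|\le C_R$, and hence $\sum_jf_j^2\le3n$. The last estimate of the lemma follows because there are at most $2R^2$ steps. ∎

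**Theorem 2.2.** *For $\lambda$ as in Lemma 2.1 and any profile $p$, there are orthonormal $\phi_1,\dots,\phi_n$ with*
$$\sum_j\lambda_j\phi_j^2=\Bigl(\sum_j\lambda_j\Bigr)p,\qquad\sum_j\phi_j^2\le3np,\qquad\|\nabla\phi_j\|_2^2\le C_R\,j^2\,\mathcal W(p).$$

*Proof.* As in [11, 17], let $P$ be the distribution function of the first marginal of $p$. Put $\phi_j(x)=\sqrt{p(x)}\,f_j(P(x_1))$. The variable $P(x_1)$ is uniformly distributed under $p$, which gives orthonormality. The energy bound follows from $\|P'\|_\infty\le\frac12\int|\partial_1p|\le\mathcal W(p)^{1/2}$. ∎

## 3. Extension of Orthonormal Systems

A *frame* is a row $\Psi=(\psi_1,\dots,\psi_k)$ of functions, regarded as an operator $\mathbb R^k\to L^2$. We write $|\Psi|$ for its pointwise Euclidean length, $\|\Psi\|$ for its operator norm, and $\|\Psi\|_{\mathrm F}$ for the $L^2$ norm of $|\Psi|$. The matrix of inner products of two frames is $\Phi^\top\Psi$.

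For a profile $p$, let
$$e_k=e_k(p)=k\,\mathcal W(p)+k^\kappa\int p^\kappa .$$
This is finite by the Sobolev inequality, and $e_l\le(l/m)^3e_m$ for $l\ge m$. For a system $(\phi_j)$ we write $E_l=\sum_{j\le l}\|\nabla\phi_j\|_2^2$.

The first lemma comes from [15]. Its proof is recalled in Appendix A.

**Lemma 3.1.** *For every profile $p$ and $N\ge1$, there are mutually orthogonal real functions $u_1,u_2,\dots$ with*
$$\sum_iu_i^2=p,\qquad\|u_i\|_2^2\le1/N,\qquad\sum_i\|\nabla u_i\|_2^2\le C(d)\,e_N/N .$$

Random combinations of the $u_i$ form a nearly orthonormal frame. We need control of the pointwise length of all its linear images at once.

**Lemma 3.2.** *For $0<\varepsilon\le1/2$ there are $R_0$ and $C$, depending only on $\varepsilon$ and $d$, with the following property. Let $p$ be a profile, let $R_0\le k_0\le k$, and let $\Phi$ be an orthonormal frame with $0\le n\le k$ columns. Then there is an $H^1$ frame $\Psi=(\Psi',\Psi'')$ with $k_0+(k-k_0)$ columns such that:*

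*(a) $|\Psi'|^2\ge k_0p/4$ and $|\Psi|^2\le8kp$ almost everywhere;*

*(b) $\|\nabla\Psi\|_{\mathrm F}^2\le Ce_k$;*

*(c) $\|\Psi^\top\Psi-I\|\le\varepsilon$ and $\|\Phi^\top\Psi\|\le\varepsilon$;*

*(d) for all $X\in\mathbb R^{k\times k}$ and $Y\in\mathbb R^{n\times k}$ of norm at most one, there is a set $Z$ with $\|1_Z\Psi\|\le2\varepsilon$, outside which*
$$\Bigl|\,|\Psi X+\Phi Y|-\bigl(p\|X\|_{\mathrm F}^2+|\Phi Y|^2\bigr)^{1/2}\Bigr|\le\varepsilon\sqrt{kp}. \tag{3.1}$$

*Proof.* Let $\delta$ be a small absolute multiple of $\varepsilon^3$. Apply Lemma 3.1 with $N=Lk$, where $L=L(\delta)$ is large. Let $G$ be the frame with columns $\sum_ig_{ij}u_i$, $j\le k$, where the $g_{ij}$ are independent standard Gaussians. The series converge in $H^1$ almost surely. For almost every $x$, the vector $G(x)$ is $\sqrt{p(x)}$ times a standard Gaussian vector.

*Step 1: concentration.* The map $(g_{ij})\mapsto G$ is $N^{-1/2}$-Lipschitz from $\ell^2$ to the norm $\|\cdot\|_{\mathrm F}$. By the Gaussian Poincaré and concentration inequalities [3], every 1-Lipschitz functional $\mathcal F$ of $G$ satisfies
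$$\operatorname{Var}\mathcal F\le1/N,\qquad\mathbb P(|\mathcal F-\mathbb E\mathcal F|>s)\le2e^{-Ns^2/2}. \tag{3.2}$$
For a unit vector $\xi\in\mathbb R^k$ and $X,Y$ as in (d), consider the 1-Lipschitz functionals
$$\mathcal F_1=\|G\xi\|_2,\qquad\mathcal F_2=|\Phi^\top G\xi|,\qquad\mathcal F_3=\bigl\|(|G\xi|-\sqrt p/\varepsilon)_+\bigr\|_2,$$
$$\mathcal F_4=\Bigl\|\,|GX+\Phi Y|-\bigl(p\|X\|_{\mathrm F}^2+|\Phi Y|^2\bigr)^{1/2}\Bigr\|_2 .$$
Their means satisfy
$$1-1/N\le\mathbb E\mathcal F_1\le1,\qquad\mathbb E\mathcal F_2\le L^{-1/2},\qquad\mathbb E\mathcal F_3\le\varepsilon/2,\qquad\mathbb E\mathcal F_4\le\sqrt2 .$$
The first two bounds use $\mathbb E\mathcal F_1^2=1$ and $\mathbb E\mathcal F_2^2\le n/N$. The third uses $(|g|-1/\varepsilon)_+\le\varepsilon g^2/4$.

For the fourth, fix $x$ and put $\zeta=|G(x)X+\Phi(x)Y|$. The square root in $\mathcal F_4$ equals $\bar\zeta=(\mathbb E\zeta^2)^{1/2}$. The Poincaré inequality gives
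$$\mathbb E(\zeta-\bar\zeta)^2=2\bar\zeta(\bar\zeta-\mathbb E\zeta)\le2\operatorname{Var}\zeta\le2p(x).$$

Choose a $\delta$-net of at most $(3/\delta)^k$ unit vectors, and a $\delta$-net in operator norm of at most $(3/\delta)^{2k^2}$ pairs $(X,Y)$. Apply (3.2) with $s=\delta$ to $\mathcal F_1,\mathcal F_2,\mathcal F_3$, and with $s=\delta\sqrt k$ to $\mathcal F_4$. For large $L$, with probability at least $3/4$ none of these deviations occurs on the nets.

On this event $\|G\|\le2$. Moving to the nearest net point then changes $\mathcal F_1,\mathcal F_2,\mathcal F_3$ by at most $2\delta$, and $\mathcal F_4$ by at most $5\delta\sqrt k$. For large $R_0$ we obtain, simultaneously for all $\xi,X,Y$,
$$\mathcal F_1=1+O(\delta),\quad\mathcal F_2=O(\delta),\quad\mathcal F_3\le\varepsilon/2+O(\delta),\quad\mathcal F_4=O(\delta\sqrt k). \tag{3.3}$$

*Step 2: truncation.* Split $G=(G',G'')$. At each point, rescale $G'$ so that its length becomes the nearest number in $[\frac12\sqrt{k_0p},\,2\sqrt{k_0p}]$. Rescale $G''$ so that its length becomes $\min(|G''|,2\sqrt{kp})$. The result $\Psi$ satisfies (a).

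By concentration of the length of a Gaussian vector, $\mathbb E\|\Psi-G\|_{\mathrm F}^2\to0$ as $k_0\to\infty$, uniformly in $k\ge k_0$ and $p$.

On $\{p>0\}$ the chain rule gives
$$|\nabla\Psi|\le C\bigl(1+\sqrt{k_0p}/|G'|\bigr)\bigl(|\nabla G|+\sqrt k\,|\nabla\sqrt p|\bigr). \tag{3.4}$$
For $k_0\ge5$ the first bracket has a uniformly bounded fourth moment. Also $\mathbb E|\nabla G|^4\le3(k\sum_i|\nabla u_i|^2)^2$. By Cauchy-Schwarz, the right side of (3.4) has expected squared $L^2$ norm at most $Ce_k$.

To justify (3.4) across the zeros of $G'$, replace the denominator $|G'|$ in the rescaling by $(|G'|^2+t^2p)^{1/2}$, with $0<t\le1$. The modified frame is a Lipschitz function of $(G,\sqrt p)$ and obeys (3.4) uniformly in $t$. Letting $t\to0$ shows that $\Psi\in H^1$ almost surely, with the same bound.

By Markov's inequality, some realization satisfies (3.3), (b) and $\|\Psi-G\|_{\mathrm F}\le\delta$ together. Then (3.3) also holds with $\Psi$ in place of $G$, which proves (c).

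*Step 3: the exceptional set.* Let $Z$ be the set where (3.1) fails. Since $\mathcal F_4\le\varepsilon^3\sqrt k$, Chebyshev's inequality gives $\int_Zp\le\varepsilon^4$. Hence for every unit $\xi$,
$$\|1_Z\Psi\xi\|_2\le\varepsilon^{-1}\Bigl(\int_Zp\Bigr)^{1/2}+\mathcal F_3\le2\varepsilon .$$
This proves (d). ∎

We now correct this approximate frame to an exact one. For the iteration in Section 4, it is essential that $C_1$ and the factors 2 below do not depend on $C_0$.

**Theorem 3.3.** *There is an absolute constant $C_1\ge3$ such that, for every $C_0\ge1$, there are an integer $R\ge2$ and a constant $C$, depending only on $C_0$ and $d$, with the following property.*

*Let $n\le m/2$ and $R\le m\le n'$. Let $a=\lambda_{n+1}\ge\dots\ge\lambda_{n'}>0$ have sum $\mu$ and satisfy*
$$\lambda_m\ge a/64,\qquad\lambda_j\le a(4m/j)^4\quad(n<j\le n'). \tag{3.5}$$
*Let $p$ be a profile, and let $\phi_1,\dots,\phi_n\in H^1$ be orthonormal with $\sum_{j\le n}\phi_j^2\le C_0mp$. Then they extend to an orthonormal system $\phi_1,\dots,\phi_{n'}$ such that*
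$$\sum_{n<j\le n'}\lambda_j\phi_j^2=\mu p, \tag{3.6}$$
$$\sum_{j\le n'}\phi_j^2\le2\sum_{j\le n}\phi_j^2+C_1n'p, \tag{3.7}$$
$$E_l\le2E_n+C(l/m)^3e_m\qquad(m\le l\le n'). \tag{3.8}$$

*Proof.* By (3.5),
$$am/128\le\mu\le6am. \tag{3.9}$$
Scale so that $a=1$, and write $\Phi=(\phi_1,\dots,\phi_n)$. Let $K$ be a large integer depending on $C_0$. Put $\varepsilon=K^{-3}$ and take $R\ge2R_0$. Constants in $O(\cdot)$ depend only on $C_0$, while $C$ may also depend on $K$ and $d$.

*Step 1: reference frames.* Let $k=\min(n',Km)-n$ and $\Lambda=\operatorname{diag}(\lambda_{n+1},\dots,\lambda_{n+k})$. Take $\Psi$ from Lemma 3.2 with $k_0=m-n$.

The indices $Km<j\le n'$ form the *tail*. If there are none, omit all tail terms below. Put $l_i=2^iKm$. For $i=0,1,\dots$ in turn, Lemma 3.2 provides a frame with $l_{i+1}$ independent columns. In its span choose orthonormal functions $\xi_j$, $l_i<j\le\min(l_{i+1},n')$, orthogonal to $\Phi$, to $\Psi$ and to the earlier $\xi_j$. This is possible because there are only $l_i$ linear constraints.

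By (c), the coefficient matrix of each such block has norm at most $\sqrt2$. Let $\Xi=(\xi_j)$, and let the subscript $\le l$ select the columns with index $j\le l$. Properties (a) and (b) give
$$|\Xi_{\le l}|^2\le64\,l\,p,\qquad\|\nabla\Xi_{\le l}\|_{\mathrm F}^2\le Ce_l. \tag{3.10}$$

*Step 2: a family with the exact density.* Let $\mathcal B$ be the compact convex set of triples $(X_1,X_2,X_3)$ of matrices, of sizes $k\times k$, $n\times k$ and $k\times(n'-n-k)$, such that
$$\|X_i\|\le1/K,\qquad X_1=X_1^\top,\qquad\operatorname{tr}(\Lambda X_1)=0 .$$
Put $\Psi^\perp=\Psi-\Phi\Phi^\top\Psi$ and $\widetilde U=\Xi+\Psi^\perp X_3$. Then $\Phi^\top\widetilde U=0$ and $\widetilde U^\top\widetilde U\ge I$. Gram-Schmidt therefore gives an orthonormal frame $U=\widetilde UQ$, where $Q$ is upper triangular, is continuous in $X_3$, and has norm at most one. Consequently
$$|U_{\le l}|\le|\Xi_{\le l}|+K^{-1}(|\Psi|+|\Phi|), \tag{3.11}$$
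and the same inequality holds for the gradients. Sum over the ranges $(l_i,l_{i+1}]$ and use (3.5) and (3.10). This gives
$$\varrho:=\sum_{j>Km}\lambda_jU_j^2=O(K^{-3}mp),\qquad\sum_{j>Km}\lambda_j\|\nabla U_j\|_2^2\le Ce_m+O(K^{-2})E_n. \tag{3.12}$$

Define
$$r=(\mu p-\varrho)^{1/2},\qquad A=\Psi(I+X_1)\Lambda^{1/2},\qquad B=\Phi X_2\Lambda^{1/2}.$$
We have $r^2=\mu p\,(1+O(K^{-3}))$ and $\int r^2=\operatorname{tr}\Lambda$. For large $K$, property (a) and the hypothesis on $\Phi$ give
$$|A|\ge\sqrt{mp/512}-K^{-1}\sqrt{8Kmp}\ge\tfrac1{30}\sqrt{mp},\qquad|B|=O(K^{-1}\sqrt{mp})\le\tfrac14\min(|A|,r). \tag{3.13}$$
So wherever $p>0$, the quadratic equation $|hA+B|^2=r^2$ has a unique positive root $h$, and $h\le100$. Where $p=0$ all our frames vanish, and we set $h=1$. Let
$$F=h\,\Psi(I+X_1)+\Phi X_2 .$$
For every point of $\mathcal B$,
$$|F\Lambda^{1/2}|^2+\varrho=\mu p,\qquad\text{and hence}\qquad\operatorname{tr}\bigl(\Lambda(F^\top F-I)\bigr)=0. \tag{3.14}$$
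By dominated convergence, $F$ depends continuously in $L^2$ on $(X_1,X_2,X_3)$.

*Step 3: exact orthonormality.* Since $\operatorname{tr}(\Lambda X_1)=0$,
$$p\,\|(I+X_1)\Lambda^{1/2}\|_{\mathrm F}^2+|B|^2=\mu p\,(1+O(K^{-2})).$$
Apply (d) with $X=\frac12(I+X_1)\Lambda^{1/2}$ and $Y=\frac12X_2\Lambda^{1/2}$. Outside the resulting set $Z$ we get $r^2-|A+B|^2=O(K^{-2}mp)$. On the other hand,
$$r^2-|A+B|^2=(h-1)\bigl((h+1)|A|^2+2A\cdot B\bigr),$$
and the last factor is at least $|A|^2/2$. Thus $h=1+O(K^{-2})$ outside $Z$. On $Z$ we use $h\le100$ and $\|1_Z\Psi\|\le2\varepsilon$. Together these give
$$\|F-\Psi(I+X_1)-\Phi X_2\|=O(K^{-2}).$$
Combine this with (c) and with $\Psi^\top\Xi=0$, $\Phi^\top\Xi=0$. Uniformly on $\mathcal B$, in operator norm,
$$\tfrac12(F^\top F-I)=X_1+O(K^{-2}),\qquad\Phi^\top F=X_2+O(K^{-2}),\qquad F^\top\widetilde U=X_3+O(K^{-2}).$$
By these estimates and (3.14), for large $K$ the continuous map
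$$(X_1,X_2,X_3)\mapsto\bigl(X_1-\tfrac12(F^\top F-I),\ X_2-\Phi^\top F,\ X_3-F^\top\widetilde U\bigr)$$
sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point. At that point $(\Phi,F,U)$ is orthonormal, and (3.14) is (3.6).

*Step 4: the bounds.* We have $|F|\le200|\Psi|+K^{-1}|\Phi|$. With (a), (3.10) and (3.11), this proves (3.7) with an absolute $C_1$.

The frame $F$ is a function of $(\sqrt p,\Phi,\Psi,U)$ that is homogeneous of degree one. By (3.13), this function is smooth near the compact set of possible arguments with $\sqrt p=1$. So it extends to a Lipschitz function, and $F\in H^1$.

By (3.13), $(hA+B)\cdot A\ge r|A|/2$. Differentiating $|hA+B|^2=r^2$ therefore gives
$$|\nabla h|\le2\bigl(|\nabla r|+h|\nabla A|+|\nabla B|\bigr)/|A| .$$
Since $|\Psi|/|A|=O(K^{1/2})$, it follows that
$$|\nabla F|=O(K^{1/2})\bigl(|\nabla r|+|\nabla\Psi|+K^{-1}|\nabla\Phi|\bigr).$$
Differentiating $r^2=\mu p-\varrho$ gives
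$$|\nabla r|\le2\sqrt\mu\,|\nabla\sqrt p|+\Bigl(\sum_{j>Km}\lambda_j|\nabla U_j|^2\Bigr)^{1/2}.$$
With (b) and (3.12) we obtain $\|\nabla F\|_{\mathrm F}^2\le Ce_m+O(K^{-1})E_n$. The gradient form of (3.11) gives $\|\nabla U_{\le l}\|_{\mathrm F}^2\le Ce_l+O(K^{-2})E_n$. For large $K$, these two bounds imply (3.8). ∎

## 4. Horn Part for General Eigenvalues

We divide the eigenvalues into groups and give each group a share of the density. The shares are built from smoothed horizontal slices of $\rho$.

**Lemma 4.1.** *If $\sqrt\rho\in H^1$ and $\int\rho=M>0$, there are profiles $\omega_q$, $0<q<M$, with*
$$\int_0^M\omega_q\,dq=\rho,\qquad\|\omega_q\|_\infty\le1/V(q),\qquad\int_0^M\mathcal W(\omega_q)\,dq=4\mathcal W(\rho).$$

*Proof.* For $0<\tau<\operatorname{ess\,sup}\rho$, put
$$\chi_\tau=3(1-\tau/\rho)_+^2,\qquad q(\tau)=\int\rho\,(1-\tau/\rho)_+^3\,dx .$$
The function $q(\tau)$ decreases from $M$ to $0$, with $-q'(\tau)=\int\chi_\tau\,dx$. Define $\omega_{q(\tau)}=\chi_\tau/\int\chi_\tau\,dx$. The two identities follow from
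$$\int\chi_\tau\,d\tau=\rho,\qquad\int|\nabla\sqrt{\chi_\tau}|^2\,d\tau=|\nabla\rho|^2/\rho .$$
The weight $(1-\tau/\rho)_+^3$ takes values in $[0,1]$ and has integral at most $\frac13\int\chi_\tau\,dx$. By the bathtub principle, $V(q(\tau))\le\frac13\int\chi_\tau\,dx$. Since $\chi_\tau\le3$, this gives the bound on $\omega_q$. ∎

*Proof of the upper bound in Theorem 1.3.* Assume $\mathcal W(\rho)+\mathcal S(\lambda,\rho)<\infty$. Set $\theta=1/(2048\,C_1)$ and $C_0=6/\theta$, and take $R$ from Theorem 3.3. From now on $C$ depends only on $d$. In Steps 1–4 the list $\lambda$ has finite length $N$.

*Step 1: grouping the eigenvalues.* Call $r\le N$ a *record* if $j^4\lambda_j\le r^4\lambda_r$ for all $j\le r$. Let $n_0=0$ and $a_0=\lambda_1$, and let $r_1$ be the first record that is at least $R$. Given $r_k$, define
$$n_k=\lfloor r_k/2\rfloor,\qquad a_k=\lambda_{n_k+1},\qquad m_k=\max\{j:\lambda_j\ge a_k/64\},$$
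and let $r_{k+1}$ be the first record that is at least $4m_k$. If $r_{k+1}$ does not exist, for some $k\ge0$, put $n_{k+1}=N$ and stop. The $k$-th group is $I_k=(n_k,n_{k+1}]$. Write $M_k=\sum_{j\in I_k}\lambda_j$ and $q_k=\sum_{l<k}M_l$.

The number $j^4\lambda_j$ is bounded by its value at the last record not exceeding $j$. For $j\in I_0$ that record is less than $R$. For $k\ge1$ and $j\in I_k$ with $j\ge4m_k$, it lies in $[r_k,4m_k)$. Hence
$$\lambda_j\le a_0(R/j)^4\ \text{ on }I_0,\qquad\lambda_j\le a_k(4m_k/j)^4\ \text{ on }I_k\quad(k\ge1). \tag{4.1}$$

Let $k\ge1$. Since $r_k$ is a record, $a_k\le16\lambda_{r_k}$. So $m_k\ge r_k\ge\max(R,2n_k)$, and the group $I_k$ satisfies (3.5). In particular
$$a_km_k/128\le M_k\le6a_km_k. \tag{4.2}$$
If $I_k$ is not the last group, then also $n_{k+1}\ge4n_k$ and $a_{k+1}\le a_k/64$.

*Step 2: distributing the density.* Theorem 3.3 requires the density of each group to dominate the earlier orbitals. We arrange this by the linear recursion
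$$\pi_0=0,\qquad\rho_k=\sigma_k+\theta a_k\pi_k,\qquad\pi_{k+1}=2\pi_k+C_1n_{k+1}\rho_k/M_k, \tag{4.3}$$
in which the functions $\sigma_k\ge0$ are still to be chosen.

The requirement $\int\rho_k=M_k$ determines the numbers $\int\pi_k$ and $s_k=\int\sigma_k$. By induction, $\int\pi_k\le2C_1n_k$ for every group. Also $a_kn_k\le64M_k$ by (4.2). Hence $M_k/2\le s_k\le M_k$.

Solving (4.3) gives $\rho_k=\sum_{l\le k}c_{kl}\sigma_l$, with numbers $c_{kl}\ge0$ and $c_{kk}=1$ that depend only on $\lambda$. Put
$$\beta_l=\sum_kc_{kl}\ge1,\qquad\hat q_k=\sum_{l<k}\beta_ls_l .$$
Because $M_k=\sum_{l\le k}c_{kl}s_l$, we have $\sum_l\beta_ls_l=M$ and $\hat q_k\ge q_k$. We now choose
$$\sigma_k=\int_0^{s_k}\omega_{\hat q_k+\beta_ks}\,ds .$$
Lemma 4.1 and (2.1) give
$$\sum_k\rho_k=\sum_l\beta_l\sigma_l=\rho,\qquad\sum_k\mathcal W(\rho_k)\le\sum_l\beta_l\mathcal W(\sigma_l)\le4\mathcal W(\rho). \tag{4.4}$$

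*Step 3: the $L^\kappa$ estimate.* We claim that
$$\sum_ka_k^{-\alpha}\int\rho_k^\kappa\le C\,\mathcal S(\lambda,\rho). \tag{4.5}$$

Fix $k$ and let $t_i=2^{-i-1}s_k$. Write $\sigma_k=\sum_{i\ge0}f_i$, where $f_i$ is the contribution of $s\in[t_i,2t_i]$. Then $\int f_i=t_i$. Since $V$ is nondecreasing, $f_i\le h_i:=t_i/V(q_k+t_i)$.

We use the elementary inequalities
$$\Bigl(\sum_if_i\Bigr)^\kappa\le\kappa\sum_if_i\Bigl(\sum_{l\le i}f_l\Bigr)^\alpha,\qquad\Bigl(\sum_{l\le i}h_l\Bigr)^\alpha\le C\max_{l\le i}2^{(i-l)/2}h_l^\alpha .$$
They give
$$\int\sigma_k^\kappa\le C\sum_lt_lh_l^\alpha\le C\int_0^{s_k}\Bigl(\frac s{V(q_k+s)}\Bigr)^\alpha ds,$$
where the $l$-th term is compared with the integral over $[t_l/2,t_l]$. For $0<s<M_k$ we have $s\le a_kJ(q_k+s)$. Summing over $k$ proves (4.5) with $\sigma_k$ in place of $\rho_k$.

To pass to $\rho_k$, put
$$x_k=a_k^{1/\kappa-1}\|\rho_k\|_\kappa,\qquad y_k=a_k^{1/\kappa-1}\|\sigma_k\|_\kappa,\qquad z_k=a_k^{1/\kappa}\|\pi_k\|_\kappa .$$
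Then $x_k\le y_k+\theta z_k$. Since $\kappa\le3$, Step 1 gives
$$(a_1/a_0)^{1/\kappa}\le R/n_1,\qquad(a_{k+1}/a_k)^{1/\kappa}\le\min(\tfrac14,\,4m_k/n_{k+1})\quad(k\ge1).$$
With (4.2), (4.3) and $M_0\ge a_0$, this yields $z_1\le C_1Ry_0$ and
$$z_{k+1}\le\tfrac12z_k+512\,C_1x_k\le\tfrac34z_k+512\,C_1y_k\qquad(k\ge1).$$
Therefore $\sum_kx_k^\kappa\le C\sum_ky_k^\kappa$, which proves (4.5).

*Step 4: the orbitals.* Let $p_k=\rho_k/M_k$. Apply Theorem 2.2 to $I_0$ and $p_0$. It gives $\sum_{j\le n_1}\phi_j^2\le\pi_1$.

Suppose that $k\ge1$ and that $\phi_1,\dots,\phi_{n_k}$ have been constructed with $\sum_{j\le n_k}\phi_j^2\le\pi_k$. By (4.2) and (4.3),
$$\pi_k\le\rho_k/(\theta a_k)\le C_0m_kp_k .$$
So Theorem 3.3 appends the group $I_k$ with density $\rho_k$. By (3.7), the induction hypothesis holds for $k+1$. By (4.4), the final system satisfies $\sum_j\lambda_j\phi_j^2=\rho$.

Put $b_k=\mathcal W(\rho_k)+x_k^\kappa$. Theorem 2.2 and (4.1) give
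$$\sum_{j\in I_0}\lambda_j\|\nabla\phi_j\|_2^2\le Cb_0,\qquad a_1E_{n_1}\le Cb_0 .$$
For $k\ge1$, (4.2) gives $a_ke_{m_k}(p_k)\le Cb_k$. Use (3.8) on dyadic ranges of indices, where the decay $j^{-4}$ in (4.1) outweighs the growth $l^3$. We obtain
$$\sum_{j\in I_k}\lambda_j\|\nabla\phi_j\|_2^2\le C(a_kE_{n_k}+b_k),\qquad a_{k+1}E_{n_{k+1}}\le\tfrac1{32}a_kE_{n_k}+Cb_k .$$
Here the inequalities involving $a_1$ or $a_{k+1}$ are used only when that group exists. They imply $\sum_ka_kE_{n_k}\le C\sum_kb_k$. The total energy is therefore at most $C\sum_kb_k$, and (4.4) and (4.5) bound this by $C(\mathcal W+\mathcal S)$.

*Step 5: infinite rank.* Let $\lambda^{(N)}=(\lambda_1+\sum_{j>N}\lambda_j,\lambda_2,\dots,\lambda_N)$. Its partial sums dominate those of $\lambda$, so $\mathcal S(\lambda^{(N)},\rho)\le\mathcal S(\lambda,\rho)$. Let $\phi_j^{(N)}$ be the orbitals constructed above for $\lambda^{(N)}$.

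For fixed $j$ they are bounded in $H^1$ and dominated by $\sqrt{\rho/\lambda_j}$. By Rellich's theorem and a diagonal argument, a subsequence converges for every $j$, weakly in $H^1$, strongly in $L^2$ and almost everywhere. The limits $\phi_j$ are orthonormal and satisfy $\sum_j\lambda_j\phi_j^2\le\rho$. Both sides have integral $M$, so equality holds. The energy bound follows by lower semicontinuity. ∎

## 5. Schur Part

We use three classical inequalities. For orthonormal $\phi_j\in H^1(\mathbb R^d;\mathbb C)$, the Hoffmann-Ostenhof inequality [12] and the Lieb-Thirring inequality [18] state that
$$\mathcal W\Bigl(\sum_j\lambda_j|\phi_j|^2\Bigr)\le\sum_j\lambda_j\|\nabla\phi_j\|_2^2,\qquad K_d\int\Bigl(\sum_{j\le n}|\phi_j|^2\Bigr)^\kappa\le\sum_{j\le n}\|\nabla\phi_j\|_2^2,$$
with $K_d>0$ independent of $n$. Writing $f^*$ for the decreasing rearrangement of $f\ge0$, Hardy's inequality states that
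$$\Bigl\|s^{-1}\int_0^sf^*\Bigr\|_{L^\kappa(0,\infty)}\le(\kappa/\alpha)\|f\|_\kappa .$$

*Proof of the lower bound in Theorem 1.3.* Let $(\phi_j)$ realize $(\lambda,\rho)$ with finite energy $E$. Then $\mathcal W(\rho)\le E$, and it remains to bound $\mathcal S$.

For $t>0$, let $\rho_t=\sum_{\lambda_j>t}|\phi_j|^2$ and $N(t)=\int\rho_t=\#\{j:\lambda_j>t\}$. Then $\int_0^\infty\rho_t\,dt=\rho$, and the Lieb-Thirring inequality gives
$$E\ge K_d\int_0^\infty\!\!\int\rho_t^\kappa\,dx\,dt. \tag{5.1}$$

By Ryff's theorem [2, Ch. 2, §7], there is a measure-preserving map $v:\{\rho>0\}\to(0,|\{\rho>0\}|)$ with $\rho=\rho^*\circ v$. Define
$$\iota(t,x)=\int_{\{y:\,v(y)<v(x)\}}\rho_t(y)\,dy\le\int_0^{v(x)}\rho_t^* .$$
Let $\nu$ be the measure $\rho_t(x)\,dx\,dt$, which has mass $M$. The inequalities of Hölder and Hardy, followed by (5.1), give
$$\int(\iota/v)^\alpha\,d\nu\le(\kappa/\alpha)^\alpha\int_0^\infty\!\!\int\rho_t^\kappa\,dx\,dt\le(\kappa/\alpha)^\alpha K_d^{-1}E. \tag{5.2}$$

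The level sets of $v$ are null. So for each $t$, the variable $\iota(t,\cdot)$ maps $\rho_t\,dx$ to Lebesgue measure on $[0,N(t)]$. Consequently
$$\nu\{\iota\le a\}=\int_0^\infty\min(a,N(t))\,dt=\int_0^a\lambda_{\lceil s\rceil}\,ds,\qquad\nu\{v<b\}=\int_0^b\rho^*,$$
where a finite list is padded with zeros. Thus $J$ and $V$ are the nondecreasing rearrangements of $\iota$ and $v$ under $\nu$. For all $a,b>0$,
$$\nu\{\iota>a,\ v<b\}\ge\bigl(\nu\{v<b\}-\nu\{\iota\le a\}\bigr)_+=\bigl|\{q:J(q)>a,\ V(q)<b\}\bigr| .$$
Integrating against $\alpha^2a^{\alpha-1}b^{-\alpha-1}\,da\,db$ gives $\int(\iota/v)^\alpha\,d\nu\ge\mathcal S(\lambda,\rho)$. With (5.2), this proves the lower bound. ∎

The middle inequality of Theorem 1.3 is trivial, so the theorem and Corollary 1.4 are proved.

## 6. Conclusion

Majorization imposes no constraint on the diagonal of an operator in the continuum, but it reappears once the kinetic energy is taken into account. The ratio $J/V$, whose supremum decides the matrix problem, determines the least energy through its $L^{2/d}$ integral, up to a gradient term and constants depending only on the dimension. The proof of the Horn part uses random frames and a fixed point. It does not provide an algorithm or the optimal constants.

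## Appendix A. Proof of Lemma 3.1

Fix a real $\eta\in C_c^\infty(1,2)$ with $\int\eta^2=1$. Put $f_\tau=\eta(\tau/p)$, with $f_\tau=0$ where $p=0$. Let $\Pi_\tau$ be the Fourier projection onto the centered ball chosen so that the kernel of $\Pi_\tau$ has diagonal value $N\tau$. Define the real positive operator
$$\Gamma=\int_0^\infty f_\tau\Pi_\tau f_\tau\,\frac{d\tau}{N\tau}.$$
Its density is $\int f_\tau^2\,d\tau=p$. Since $\Pi_\tau\le1$, we have $\Gamma\le N^{-1}\int\eta(t)^2\,dt/t\le1/N$. The ball is symmetric, so the cross term in the kinetic energy vanishes, and
$$\operatorname{tr}(-\Delta\Gamma)=\int_0^\infty\Bigl(\|\nabla f_\tau\|_2^2+c(d)(N\tau)^\alpha\|f_\tau\|_2^2\Bigr)d\tau\le C(d)\Bigl(\mathcal W(p)+N^\alpha\int p^\kappa\Bigr).$$
The last step is the substitution $\tau=tp(x)$. Take for $u_i$ the real orthonormal eigenfunctions of $\Gamma$, each multiplied by the square root of its eigenvalue. ∎

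## Appendix B. Proofs of the Applications

*Proof of Corollary 1.5.* The function $J(q)/q$ is nondecreasing and $q/V(q)$ is nonincreasing. Chebyshev's integral inequality gives
$$\mathcal S\le\frac1M\int_0^M(J/q)^\alpha\,dq\int_0^M(q/V)^\alpha\,dq .$$
The first integral is at most twice its part over $(M/2,M)$, hence at most $2^\kappa M^{-\alpha}\sum_jj^\alpha\lambda_j$. The second equals $\int\rho^*(s)\bigl(s^{-1}\int_0^s\rho^*\bigr)^\alpha ds$, which is at most $(\kappa/\alpha)^\alpha\int\rho^\kappa$. This proves (1.3). It also shows that the integral defining $\mathcal S$ can diverge only at $q=M$.

In part 1, $V$ is bounded, so $\mathcal S<\infty$ exactly when $\int J^\alpha\,dq<\infty$. This is the stated condition.

For the other parts, put $y=1/(M-q)$. In part 3 we have $J\asymp y^{1/a}$ and $V\asymp y^{1/b}$ near $M$, and the claim follows.

In part 2 we have $V^\alpha\asymp\log^2y$ near $M$. We must show that the integrals of $J^\alpha/\log^2y$ and $J^\alpha/\log^2(J+2)$ converge together near $M$. If either converges, the monotonicity of $J$ forces $J\le y^d$ near $M$. On the set where $J^\alpha\le y^{1/2}$, both integrals converge. On its complement, $\log(J+2)\asymp\log y$, so the integrands are comparable. ∎

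*Proof of Corollary 1.6.* If $\lambda'$ has the same sum as $\lambda$ and its partial sums are at most those of $\lambda$, then its counting function is at least $J$. Hence $\mathcal S(\lambda',\rho)\ge\mathcal S(\lambda,\rho)$. Apply the lower bound of Theorem 1.3 to $\lambda'$ and the upper bound to $\lambda$. ∎

*Proof of Corollary 1.7.* A wave function has the same kinetic energy and density as its one-body density matrix, so (1.2) is necessary.

Conversely, let $\Theta$ be a wave function with occupation numbers $\lambda$ and natural orbitals $\chi_j$. It lies in the $N$-th exterior power of their closed span. Take $\phi_j$ from Corollary 1.4, and let $O$ be the isometry with $O\chi_j=\phi_j$. Then $O^{\otimes N}\Theta$ has one-body density matrix $\sum_j\lambda_j|\phi_j\rangle\langle\phi_j|$. So it has occupation numbers $\lambda$, density $\rho$ and finite kinetic energy. ∎
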